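# Optimal Acceleration of Clique-based Projected Gradient Descent and of Compositions of Proximal Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the clique-based projected gradient descent (CPGD) can be accelerated when each gradient step is followed by $p$ clique-based projections. One such iteration is a composition of $m=p+1$ proximal maps, and we treat every composition of this kind, including cyclic projections onto $m$ convex sets. First, we propose a distributed method whose momentum has the fractional order $2/m$. Next, we prove that $K$ evaluations of the composition reduce the fixed-point residual to $O(K^{-1-2/m})$. Under strong convexity, the dependence on the condition number $\kappa$ improves from $\kappa$ to $\kappa^{m/(m+2)}$. We then show that no deterministic method based on these evaluations has a faster residual rate, even on three agents. The two bounds match up to constants independent of $m$ and the dimension. They interpolate between Nesterov's rate $K^{-2}$ and Halpern's rate $K^{-1}$. Finally, we show that the CPGD with Nesterov's momentum can fail to converge for every $p\ge2$.

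## 1. Introduction

In a large network, the projection onto the global constraint set is rarely available. Distributed algorithms replace it with a sweep of simple operations, such as a local gradient step followed by several local projections. Each sweep costs communication, so it is important to know how far extrapolation can reduce the number of sweeps.

Watanabe and Sakurama (2022) proposed the CPGD for constraints coupled over the cliques of a graph. It applies their clique-based projection $p$ times per gradient step, and a larger $p$ brings the iterates closer to the constraint set. They proved an $O(1/k^2)$ bound for Nesterov's acceleration when $p=1$. For $p>1$, they gave only numerical evidence.

The obstacle is a general one. A composition of two proximal maps is a proximal gradient step, so the acceleration of Nesterov (1983) and Beck and Teboulle (2009) applies. Its residual can be reduced at the rate $K^{-2}$ (Lee et al., 2021). With three or more maps, there is in general no objective function behind the iteration (Baillon et al., 2012). To our knowledge, the best available rate is then the $K^{-1}$ of Halpern-type methods (Lieder, 2021; Kim, 2021). That rate is optimal for arbitrary nonexpansive maps (Park and Ryu, 2022; see also Jang and Ryu, 2026). More is known for linear maps, through extrapolation (Bauschke et al., 2003), the numerical range of products of projections (Badea et al., 2012), and semi-iterative methods (Eiermann et al., 1985). Those arguments do not cover general convex sets.

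This paper finds the optimal rate for compositions of $m$ proximal maps, for every $m\ge 2$. The contributions are the following three.

(i) We construct a method with residual $O(K^{-1-2/m})$ for every such composition that has a fixed point. Thus the $K^{-1}$ rate can be improved for every finite $m$, although no objective function is available. For the CPGD, the method needs no additional communication.

(ii) We prove a matching lower bound. It holds for cyclic projections and for the CPGD itself. The optimal exponent is therefore $(p+3)/(p+1)$, which equals $2,\ 5/3,\ 3/2$ for $p=1,2,3$.

(iii) We show that the accelerated CPGD of Watanabe and Sakurama can fail to converge for every $p\ge2$.

Several tools are borrowed. Our use of convexity is a multiplier argument in the style of Zames and Falb (1968) and Lessard et al. (2016). A convexity inequality for discrete fractional derivatives appears in Li and Liu (2019). The outer loop is the recursive regularization of Allen-Zhu (2018) and Chen and Luo (2024). The lower bound combines the resisting oracle of Nemirovsky (1992), an inequality of Szegő (1925), and vectors known from the study of Bargmann invariants (Li and Tan, 2025). The main new ingredient is Lemma 2, which shows that a nonlinear sweep of length $m$ admits a multiplier of order $2/m$.

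Section 2 gives preliminaries, and Section 3 states the problem. Section 4 presents the algorithm, and Section 5 its convergence rates. Section 6 gives the lower bound and the failure of Nesterov's momentum. Section 7 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notation

Let $\|\cdot\|$ be the Euclidean norm, $P_Z$ the projection onto a closed convex set $Z$, and $\mathrm{Fix}(\Phi)$ the set of fixed points of $\Phi$. For $a\in\mathbb R$, define

$$A_k^a=\prod_{i=1}^k\Big(1+\frac ai\Big),\qquad\text{so that}\qquad \sum_{k\ge0}A_k^a\zeta^k=(1-\zeta)^{-1-a}. \tag{1}$$

We identify a power series $H(\zeta)$ with its coefficients and write $(H*v)_k=\sum_{i=0}^kH_{k-i}v_i$. Products of sequences without $*$ are termwise.

### 2.2 Graph theory

Let $G$ be an undirected graph on $\{1,\dots,n\}$ with maximal cliques $\mathcal C_1,\dots,\mathcal C_q$. Let $\mathrm{clq}_i(G)=\{l:i\in\mathcal C_l\}$. For $x=(x_1,\dots,x_n)\in\mathbb R^{nd}$, the vector $x_{\mathcal C_l}$ collects the blocks $x_i$ with $i\in\mathcal C_l$.

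### 2.3 Proximal maps

For a proper closed convex function $h$, let $\mathrm{prox}_h(x)=\arg\min_y\{h(y)+\frac12\|y-x\|^2\}$. We use the following classical facts.

**Lemma 1** (Moreau, 1965). *A map is a proximal map if and only if it is nonexpansive and is the gradient of a convex function. If $\mathrm{prox}_h$ is $(1+\mu)^{-1}$-Lipschitz, then $h$ is $\mu$-strongly convex.*

The second statement is the duality between smoothness and strong convexity, applied to $h+\frac12\|\cdot\|^2$.

**Definition 1.** An *$m$-sweep* is a map $\Phi=\mathrm{prox}_{h_m}\circ\cdots\circ\mathrm{prox}_{h_1}$, where $m\ge2$. We write $x^{[0]}=x$ and $x^{[j]}=\mathrm{prox}_{h_j}(x^{[j-1]})$. Throughout, $s=2/m$.

## 3. Problem Statement

Consider the problem

$$\min_{x\in\mathbb R^{nd}}\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad x\in\mathcal D=\{x:x_{\mathcal C_l}\in\mathcal D_l\ \text{for all } l\}. \tag{2}$$

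Here $f$ is convex and $L$-smooth, each $\mathcal D_l$ is closed and convex, and $\mathcal D\neq\emptyset$. Let $P_l$ be the projection onto $\mathcal D_l$ in the norm $\|v\|_l^2=\sum_{i\in\mathcal C_l}\|v_i\|^2/|\mathrm{clq}_i(G)|$. The clique-based projection $T$ and the penalty $V$ are

$$T_i(x)=\frac1{|\mathrm{clq}_i(G)|}\sum_{l\in\mathrm{clq}_i(G)}[P_l(x_{\mathcal C_l})]_i,\qquad V(x)=\frac12\sum_l\|x_{\mathcal C_l}-P_l(x_{\mathcal C_l})\|_l^2,$$

where $[\cdot]_i$ is the block of agent $i$. Watanabe and Sakurama (2022) showed that $V$ is convex and $1$-smooth, that it vanishes exactly on $\mathcal D$, and that $T=I-\nabla V$.

The CPGD with step size $t\in(0,1/L]$ iterates the map

$$\Phi(x)=T^p(x-t\nabla f(x)). \tag{3}$$

By Lemma 1, both $I-t\nabla f$ and $T$ are proximal maps. Hence (3) is a $(p+1)$-sweep. One evaluation costs one local gradient and $p$ rounds of communication.

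**Example 1.** One pass of cyclic projections onto $m$ closed convex sets is an $m$-sweep, whether or not the sets intersect. So is one epoch of the incremental gradient or incremental proximal method on $m$ convex functions, with a fixed order and, for gradient steps, step size at most $1/L$.

**Example 2.** If all $\mathcal D_l$ are affine, then $T^p$ is affine, and its linear part is symmetric with spectrum in $[0,1]$. Thus $T^p$ is itself a proximal map, and (3) is a $2$-sweep for every $p$. The experiments of Watanabe and Sakurama have affine constraints, which explains why Nesterov's momentum works there for $p>1$.

A *sweep method* with budget $K$ is a deterministic procedure that receives $x(0)$, evaluates $\Phi$ at no more than $K$ adaptively chosen points, and returns a point $x$. It has no other access to the functions or sets that define $\Phi$. This class contains all momentum, anchoring, restart and Anderson schemes applied to $\Phi$. Our aim is to make the residual $\|x-\Phi(x)\|$ as small as possible.

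**Assumption 1.** $\mathrm{Fix}(\Phi)\ne\emptyset$.

This is necessary for the CPGD to converge. For (3), it holds if $f$ is strongly convex (Banach's theorem) or if every $\mathcal D_l$ is bounded (Brouwer's theorem).

## 4. Fractional Acceleration

### 4.1 Algorithm description

Let $\rho_k=A_k^3=\binom{k+3}{3}$.

> **Algorithm 1** (fractional acceleration). Input: an $m$-sweep $\Phi$, a point $x(0)$, and $N\ge0$.
>
> 1. For $k=1,\dots,N$, set
> $$x(k)=x(0)-\frac1{4\rho_k}\sum_{i=0}^{k-1}\big(3+A^s_{k-1-i}\big)\,\rho_i\,\big(x(i)-\Phi(x(i))\big).\tag{4}$$
> 2. Return $\bar x=\sum_{k=0}^N\theta_k\Phi(x(k))$, where $\theta_k=A^{-s}_{N-k}\,\rho_k/A_N^{4-s}$.

By (1), the weights $\theta_k$ are nonnegative and sum to one. Algorithm 1 uses $N+1$ evaluations. For $\mu\in(0,2]$, put

$$N(\mu)=\big\lceil4(86/\mu)^{1/(1+s)}\big\rceil-4.$$

> **Algorithm 2** (residual reduction). Input: an $m$-sweep $\Phi$, a point $z_0=x(0)$, and a budget $K\ge1$.
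>
> 1. Set $\mu=86(14/K)^{1+s}$. If $\mu\ge1$, return $z_0$.
> 2. For $i=1,\dots,r$, where $r=\lceil\log_2(1/\mu)\rceil$, set
> $$\mu_i=(2^i-1)\mu,\qquad \Phi_i=\frac{\Phi+\sum_{j<i}2^j\mu z_j}{1+\mu_i}.$$
> Let $z_i$ be the output of Algorithm 1 for $\Phi_i$, started at $z_{i-1}$ with $N=N(\mu_i)$.
> 3. Return $z_r$.

All coefficients depend only on $m$ and the iteration counters. For the map (3), each agent therefore runs both algorithms on its own block and communicates only to evaluate $\Phi$. It stores its past residuals.

### 4.2 Discussion on the fractional momentum

The coefficient $A_k^s$ grows like $k^s$. For $s=0$, the recursion (4) is a Halpern iteration. For $s=1$, it sums the residuals twice, as momentum methods do. For intermediate $s$, it contains a fractional sum of order $1+s$.

Two constraints determine $s$. Convexity of each $h_j$ allows us to pair its subgradients with a difference of order $s\le1$ of the iterates. The symbol $(1-\zeta)^s$ of this difference has phase up to $s\pi/2$. On the other hand, the $m$ subgradients of a sweep are taken at different points. The resulting cross terms can be controlled when the phase is below $\pi/m$. This leads to $s=2/m$.

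## 5. Convergence Analysis

The following lemma makes the second constraint precise. Let $M(\zeta)=(1-\zeta)^s$.

**Lemma 2.** *Let $Y_1,\dots,Y_m$ be sequences of real vectors, and let $Y_0=0$ and $U=Y_m$. Define*

$$\Omega_k=\sum_{j=1}^m(Y_{j,k}-Y_{j-1,k})^\top(M*Y_j)_k+\frac34\,U_k^\top\big(\zeta(1-\zeta)^{s-1}*U\big)_k.$$

*Then $\sum_{k=0}^N\Omega_k\ge\frac18\sum_{k=0}^N\|U_k\|^2$ for every $N\ge0$.*

*Proof.* See Appendix A.1. □

For $c\in\mathrm{Fix}(\Phi)$, define

$$B_j(y)=h_j(y)-h_j(c^{[j]})-(c^{[j-1]}-c^{[j]})^\top(y-c^{[j]}),\qquad \Delta(x)=\sum_{j=1}^mB_j(x^{[j]}).$$

Each $B_j$ is nonnegative because $c^{[j-1]}-c^{[j]}\in\partial h_j(c^{[j]})$. The gap $\Delta$ takes the place of the missing objective function.

**Theorem 1.** *Let $\Phi$ be an $m$-sweep, let $c\in\mathrm{Fix}(\Phi)$, and let $R=\|x(0)-c\|$.*

*a) Algorithm 1 satisfies*

$$\sum_{k=0}^N\theta_k\,\Delta(x(k))\le\frac83\Big(\frac4{N+4}\Big)^{1+2/m}R^2.$$

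*b) If some $h_j$ is $\mu$-strongly convex with $\mu\in(0,2]$, then Algorithm 1 with $N=N(\mu)$ gives $\|\bar x-c\|\le R/4$. It uses at most $4(86/\mu)^{m/(m+2)}$ evaluations.*

*c) Algorithm 2 uses at most $K$ evaluations. Its output $x$ satisfies $\|x-x(0)\|\le2R$ and*

$$\|x-\Phi(x)\|\le430\Big(\frac{14}K\Big)^{1+2/m}R.$$

*Proof.* See Appendices A.2 and A.3. □

If $f$ is $\mu_f$-strongly convex and $t=1/L$, then part b applies to (3) with $\mu=\mu_f/L$. Restarting Algorithm 1 reaches the limit of the CPGD to relative accuracy $\varepsilon$ in

$$O\big((L/\mu_f)^{(p+1)/(p+3)}\log(1/\varepsilon)\big)$$

sweeps. The contraction bound for the CPGD itself has the factor $L/\mu_f$.

The residual also controls a penalized objective. Let

$$J_p(y)=f(y)+\frac1t\sum_{j=0}^{p-1}V(T^j(y)).$$

The function $J_1$ is the one bounded by Watanabe and Sakurama.

**Corollary 1.** *Let $x_*$ solve (2), and let Assumption 1 hold for (3), with $R$ as in Theorem 1. Let $x$ be the output of Algorithm 2 and $y=x-t\nabla f(x)$. Then*

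$$J_p(y)-f(x_*)\le\frac{430}t\Big(\frac{14}K\Big)^{\frac{p+3}{p+1}}R\,\big(2R+\|x(0)-x_*\|\big).$$

*Proof.* See Appendix A.3. □

As in the case $p=1$, a fixed step size leaves a bias: the fixed points of (3) need not solve (2) exactly.

## 6. Limits of Acceleration

The rate in Theorem 1c cannot be improved.

**Theorem 2.** *Let $m\ge2$, $K\ge1$ and $R>0$. In a sufficiently large dimension, every sweep method with budget $K$ has an instance with $\mathrm{dist}(x(0),\mathrm{Fix}(\Phi))\le R$ on which its output satisfies*

$$\|x-\Phi(x)\|\ge\frac{R}{140\,(K+1)^{1+2/m}}.$$

*The instance can be taken from either of the following classes:*

*a) cyclic projections onto $m$ compact convex sets;*

*b) the maps (3) with $p=m-1$ and $t=L=1$, on a path of three agents with compact sets $\mathcal D_l$.*

*Proof.* See Appendices B.1 and B.2. □

The exponent $m/(m+2)$ in Theorem 1b cannot be lowered for general $m$-sweeps either. Otherwise, the construction of Algorithm 2 would give a method that contradicts Theorem 2.

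For $p\ge2$, Theorem 2 rules out the residual rate $K^{-2}$. Nesterov's momentum can in fact destroy convergence. Consider

$$x(k+1)=\Phi\big(x(k)+\beta_k(x(k)-x(k-1))\big),\qquad \beta_0=0,\quad\beta_k\in[0,1),\quad\beta_k\to1. \tag{5}$$

This includes the accelerated CPGD of Watanabe and Sakurama.

**Theorem 3.** *For every $p\ge2$, there is an instance of (2) with $n=3$, $d=6$ and $t=L=1$ such that (3) has a unique fixed point $c$ and the following holds. There are initial points arbitrarily close to $c$ from which the CPGD converges linearly to $c$, while (5) does not converge and its residuals do not tend to zero.*

*Proof.* See Appendix B.3. □

## 7. Conclusion

This paper showed that the optimal residual rate for compositions of $m$ proximal maps is of order $K^{-1-2/m}$. The result settles the acceleration of the CPGD sweep for every $p$. Nesterov's momentum can fail for $p\ge2$, and a momentum of order $2/(p+1)$ attains the best possible rate. The lower bound concerns deterministic methods that evaluate whole sweeps. It does not cover methods that call the factors separately, such as those of Kundu et al. (2017). Randomized methods and implementations with bounded memory remain to be studied.

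## Appendix A. Proofs of Lemma 2, Theorem 1 and Corollary 1

### A.1 Proof of Lemma 2

Replace all $Y_{j,k}$ with $k>N$ by zero. This leaves $\Omega_k$ unchanged for $k\le N$ and makes it zero for $k>N$. Let $\hat Y_j(\zeta)=\sum_kY_{j,k}\zeta^k$ and $w=1-\zeta$. For $0<\varrho<1$, Parseval's identity shows that $\sum_k\varrho^{2k}\Omega_k$ is the mean over $|\zeta|=\varrho$ of

$$E=\mathrm{Re}\Big[w^s\sum_{j=1}^m(\hat Y_j-\hat Y_{j-1})^*\hat Y_j\Big]+\frac34\,\mathrm{Re}(w^{s-1}-w^s)\,\|\hat Y_m\|^2.$$

It suffices to prove $E\ge\frac18\|\hat Y_m\|^2$ for $|\zeta|<1$ and then let $\varrho\to1$.

Put $\psi=|\arg w|$ and $\varphi=s\psi$. Then $\psi<\pi/2$, $m\varphi=2\psi<\pi$ and $|w|<2\cos\psi$. By continuity, we may assume $\psi>0$. Let $r_j=\sin((j-1)\varphi)/\sin(j\varphi)$. Then

$$r_1=0,\qquad r_j>0\ \ (2\le j\le m),\qquad r_j+r_{j+1}^{-1}=2\cos\varphi\ \ (1\le j<m).$$

For $j\ge2$, we have $2|\hat Y_{j-1}^*\hat Y_j|\le r_j^{-1}\|\hat Y_{j-1}\|^2+r_j\|\hat Y_j\|^2$. When these bounds are summed, all terms with $j<m$ cancel. Hence the first term of $E$ is at least

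$$|w|^s(\cos\varphi-r_m/2)\,\|\hat Y_m\|^2.$$

Since $\cot2\psi\ge-\frac12\tan\psi$, we have $r_m=\cos\varphi-\sin\varphi\cot2\psi\le\cos\varphi+\frac12\sin\varphi\tan\psi$. Therefore,

$$\cos\varphi-\frac{r_m}2\ge\frac34\cos\varphi-\frac{\cos(\psi-\varphi)}{4\cos\psi}.$$

Adding the second term of $E$ gives

$$E\ge|w|^{s-1}\cos(\psi-\varphi)\Big(\frac34-\frac{|w|}{4\cos\psi}\Big)\|\hat Y_m\|^2\ge\frac14|w|^{s-1}\cos((1-s)\psi)\,\|\hat Y_m\|^2.$$

Concavity of $\log\cos$ gives $\cos((1-s)\psi)\ge(\cos\psi)^{1-s}$. Also, $|w|^{s-1}\ge(2\cos\psi)^{s-1}$. Thus $E\ge2^{s-3}\|\hat Y_m\|^2\ge\frac18\|\hat Y_m\|^2$. □

### A.2 Proof of Theorem 1a

Define

$$e_{j,k}=x(k)^{[j]}-c^{[j]},\qquad g_{j,k}=e_{j-1,k}-e_{j,k},\qquad b_{j,k}=B_j(x(k)^{[j]}).$$

Then $g_{j,k}\in\partial B_j(x(k)^{[j]})$. We bound the quantity

$$\Sigma=\sum_{k=0}^N\sum_{j=1}^mg_{j,k}^\top\big(M*(\rho e_j)\big)_k$$

from both sides.

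*Lower bound.* Convexity and $B_j(c^{[j]})=0$ give

$$g_{j,k}^\top e_{j,k}\ge b_{j,k},\qquad g_{j,k}^\top(e_{j,k}-e_{j,i})\ge b_{j,k}-b_{j,i}.$$

Since $0<s\le1$, we have $M_k\le0$ for $k\ge1$. Moreover, $(M*\rho)_k=A_k^{3-s}>0$ by (1). Thus

$$\big(M*(\rho e_j)\big)_k=A_k^{3-s}e_{j,k}+\sum_{i<k}|M_{k-i}|\,\rho_i\,(e_{j,k}-e_{j,i}),$$

and the same identity holds for $b_j$. It follows that $g_{j,k}^\top(M*(\rho e_j))_k\ge(M*(\rho b_j))_k$. The partial sums of $M$ are $A_k^{-s}$, so

$$\Sigma\ge\sum_{k=0}^NA_{N-k}^{-s}\,\rho_k\,\Delta(x(k))=A_N^{4-s}\sum_{k=0}^N\theta_k\Delta(x(k)). \tag{6}$$

*Upper bound.* Put $Y_{j,k}=\rho_k(e_{0,k}-e_{j,k})$. Then $Y_{j,k}-Y_{j-1,k}=\rho_kg_{j,k}$. Because $c^{[m]}=c$, we also have $U_k=Y_{m,k}=\rho_k(x(k)-\Phi(x(k)))$. Let $v=x(0)-c$ and $W_k=\sum_{i\le k}U_i$, with $W_{-1}=0$. The recursion (4) reads

$$\rho e_0=\rho v-\tfrac34\,\zeta(1-\zeta)^{-1}*U-\tfrac14\,\zeta(1-\zeta)^{-1-s}*U.$$

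Convolving with $M$ and using $\rho e_j=\rho e_0-Y_j$, we obtain

$$\Sigma=\sum_{k=0}^N\frac1{\rho_k}\Big[A_k^{3-s}\,U_k^\top v-\frac14U_k^\top W_{k-1}-\Omega_k\Big].$$

Let $\alpha_k=1/\rho_k$ and $\gamma_k=A_k^{3-s}/\rho_k$. Since $\alpha_k$ is positive and decreasing, Lemma 2 and summation by parts give

$$\sum_{k=0}^N\alpha_k\Omega_k\ge\frac18\sum_{k=0}^N\alpha_k\|U_k\|^2.$$

Also, $2U_k^\top W_{k-1}+\|U_k\|^2=\|W_k\|^2-\|W_{k-1}\|^2$. Hence

$$\Sigma\le\sum_{k=0}^N\Big[\gamma_k(W_k-W_{k-1})^\top v-\frac{\alpha_k}8\big(\|W_k\|^2-\|W_{k-1}\|^2\big)\Big].$$

Summing by parts again and maximizing over each $W_k$ yields

$$\Sigma\le2R^2\Big[\sum_{k<N}\frac{(\gamma_k-\gamma_{k+1})^2}{\alpha_k-\alpha_{k+1}}+\frac{\gamma_N^2}{\alpha_N}\Big]. \tag{7}$$

We have $\alpha_k-\alpha_{k+1}=3\alpha_k/(k+4)$ and $\gamma_k-\gamma_{k+1}=s\gamma_k/(k+4)$. The sequence $\eta_k=\gamma_k^2/\alpha_k$ satisfies

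$$\frac{\eta_{k+1}}{\eta_k}=\frac{(k+4-s)^2}{(k+4)(k+1)}\ge\frac{(k+3)^2}{(k+4)(k+1)}\ge1+\frac1{k+4}.$$

The $k$th summand in (7) equals $s^2\eta_k/(3(k+4))$, which is at most $(\eta_{k+1}-\eta_k)/3$. Thus $\Sigma\le\frac83\eta_NR^2$.

Finally,

$$\frac{\eta_N}{A_N^{4-s}}=\gamma_N\,\frac{4-s}{N+4-s}\le\frac{4\gamma_N}{N+4},\qquad \gamma_N=\prod_{i=4}^{N+3}\Big(1-\frac si\Big)\le\prod_{i=4}^{N+3}\Big(\frac i{i+1}\Big)^s=\Big(\frac4{N+4}\Big)^s.$$

Combining these estimates with (6) proves the claim. □

### A.3 Proofs of Theorem 1b–c and Corollary 1

b) Strong convexity of $h_j$ and nonexpansiveness of the later factors give

$$\Delta(x)\ge\frac\mu2\|x^{[j]}-c^{[j]}\|^2\ge\frac\mu2\|\Phi(x)-c\|^2.$$

By part a and Jensen's inequality,

$$\|\bar x-c\|^2\le\frac2\mu\cdot\frac83\cdot\frac\mu{86}R^2\le\frac{R^2}{16}.$$

The number of evaluations follows from the definition of $N(\mu)$. □

c) If $\mu\ge1$, then $\|z_0-\Phi(z_0)\|\le2R\le5\mu R$, which is the claimed bound. Let $\mu<1$.

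The map $\Phi_i$ is obtained by scaling and translating the last factor of $\Phi$. By Lemma 1, it is an $m$-sweep whose last function is $\mu_i$-strongly convex. Here $2^{i-1}\mu\le\mu_i<2$. By part b and $1/(1+s)\ge1/2$, the total number of evaluations is at most

$$4(86/\mu)^{1/(1+s)}\sum_{i\ge0}2^{-i/2}\le K.$$

Let $c_0=c$, and for $i\ge1$ let $c_i$ be the fixed point of the contraction $\Phi_i$. Then $c_i$ is a zero of the monotone map

$$F_i(x)=x-\Phi(x)+\sum_{j<i}2^j\mu(x-z_j).$$

Since $F_{i-1}(c_i)=2^{i-1}\mu(z_{i-1}-c_i)$, monotonicity gives $(z_{i-1}-c_i)^\top(c_i-c_{i-1})\ge0$. Hence $\|z_{i-1}-c_i\|\le\|z_{i-1}-c_{i-1}\|$. Part b and induction now give

$$\|z_i-c_i\|\le4^{-i}R,\qquad\|z_{i+1}-z_i\|\le\tfrac54\,4^{-i}R,\qquad\|z_r-z_j\|\le\tfrac53\,4^{-j}R.$$

The map $F_r$ has Lipschitz constant at most $2+2^r\mu\le3\cdot2^r\mu$. Therefore,

$$\|z_r-\Phi(z_r)\|\le\|F_r(z_r)\|+\sum_{j<r}2^j\mu\|z_r-z_j\|\le\Big(\frac32+\frac{10}3\Big)\mu R\le5\mu R.\qquad\square$$

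*Proof of Corollary 1.* The descent inequality for $f$ gives

$$\|y-x_*\|^2\le\|x-x_*\|^2-2t\big(f(y)-f(x_*)\big).$$

The function $V$ is convex, $1$-smooth and minimized at $x_*$. Hence $V(u)\le\nabla V(u)^\top(u-x_*)-\frac12\|\nabla V(u)\|^2$ for every $u$, that is,

$$\|T(u)-x_*\|^2\le\|u-x_*\|^2-2V(u).$$

Adding these inequalities along the sweep yields

$$2t\big(J_p(y)-f(x_*)\big)\le\|x-x_*\|^2-\|\Phi(x)-x_*\|^2\le2\|x-\Phi(x)\|\,\|x-x_*\|.$$

Theorem 1c completes the proof. □

## Appendix B. Proofs of Theorems 2 and 3

### B.1 Supporting lemmas

We first show that the CPGD can simulate cyclic projections. Two extra coordinates serve as a clock.

**Lemma 3.** *Let $Z_1,\dots,Z_m\subset\mathbb R^{d-2}$ be nonempty compact convex sets in the ball of radius $\varrho$ about the origin. There is an instance of (2) on the path $1$–$2$–$3$, with compact $\mathcal D_l$, for which the map (3) with $p=m-1$ and $t=L=1$ is*

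$$\Phi\big(x_1,(u,z),x_3\big)=\big(0,\,(u_m,\,P_{Z_m}\cdots P_{Z_1}z),\,0\big).$$

*Here $u\in\mathbb R^2$, and the point $u_m\in\mathbb R^2$ depends only on $\varrho$.*

*Proof.* Let $a_m=1$ and $a_{j-1}=a_j+2a_j^3$ for $j=m,\dots,2$. Put $u_j=2\varrho(a_j,0)$ and $u_j^\pm=2\varrho(a_j,\pm a_j^2)$. Define

$$S_\pm=\mathrm{conv}\Big(\{0\}\cup\bigcup_{j=2}^m\{u_j^\pm\}\times Z_j\Big),\qquad\mathcal D_1=\{0\}\times S_+,\qquad\mathcal D_2=S_-\times\{0\}.$$

Then $0\in\mathcal D$. The map $T$ sets $x_1$ and $x_3$ to zero and acts on $x_2$ as $(P_{S_+}+P_{S_-})/2$. Take $f_1=f_3=0$ and $f_2=\frac12\mathrm{dist}(\cdot,\{u_1\}\times Z_1)^2$. The gradient step sends $(u,z)$ to $(u_1,P_{Z_1}z)$.

It remains to show that

$$P_{S_\pm}(u_{j-1},z)=(u_j^\pm,P_{Z_j}z)\qquad\text{for }\|z\|\le\varrho\text{ and }2\le j\le m.$$

We check the variational inequality of the projection at each generating point $(2\varrho(a,\pm a^2),z')$ of $S_\pm$. Its left-hand side is

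$$-4\varrho^2a_j^2(a-a_j)^2+(z-P_{Z_j}z)^\top(z'-P_{Z_j}z).$$

If $a=a_j$, then $z'\in Z_j$, and this is nonpositive. Otherwise $|a-a_j|\ge1$, so the first term is at most $-4\varrho^2$, while the second is at most $4\varrho^2$. □

Next, let $\omega=e^{2\pi\mathrm i/m}$. For $\tau\in[0,1]$, define

$$v_j(\tau)=\big(\sqrt{1-\tau},\ \sqrt\tau\,\omega^{-j}\big)\in\mathbb C^2,\qquad\lambda(\tau)=(1-\tau+\tau\omega)^m.$$

These are unit vectors with $v_0=v_m$ and $v_j^*v_{j-1}=1-\tau+\tau\omega$. The orthogonal projections $v_jv_j^*$ therefore satisfy

$$(v_mv_m^*)\cdots(v_1v_1^*)\,v_m=\lambda(\tau)\,v_m. \tag{8}$$

The next lemma is Szegő's inequality at a corner. We include a proof to obtain a constant independent of $m$.

**Lemma 4.** *Every polynomial $Q$ of degree at most $\nu\ge1$ satisfies*

$$|Q'(1)|\le35\,\nu^{1+s}\max_{\tau\in[0,1]}|Q(\lambda(\tau))|.$$

*Proof.* Normalize the maximum to one. Let $\mathcal P$ be the convex hull of the $m$th roots of unity, and let $\tilde Q(\xi)=Q(\xi^m)$. By symmetry and the maximum principle, $|\tilde Q|\le1$ on $\mathcal P$.

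The conformal map $\Xi$ of $\{|z|>1\}$ onto $\mathbb C\setminus\mathcal P$ that fixes $\infty$ and the vertices has the Schwarz–Christoffel form $\Xi'(z)=C(1-z^{-m})^s$ with $C>0$ (Driscoll and Trefethen, 2002). Integrating along one side gives $4/m\le2\sin(\pi/m)\le4\pi C/m$. Hence $C\ge1/\pi$.

The maximum principle, applied to $\tilde Q(\Xi(z))/z^{m\nu}$, gives $|\tilde Q(\Xi(z))|\le|z|^{m\nu}$. Suppose that $|z|\ge e^{1/(m\nu)}$. A shortest segment from $\Xi(z)$ to $\mathcal P$ pulls back to a curve from $z$ to the unit circle. Thus

$$\mathrm{dist}(\Xi(z),\mathcal P)\ge C\int_1^{|z|}(1-y^{-m})^s\,dy\ge\frac1\pi\int_0^{1/(m\nu)}\Big(\frac{mu}2\Big)^sdu\ge\frac{\nu^{-1-s}}{4\pi m}=:\delta.$$

Consequently, $|\tilde Q|\le e$ on the disc $|\xi-1|<\delta$. Cauchy's estimate gives $m|Q'(1)|\le e/\delta$, and $4\pi e<35$. □

### B.2 Proof of Theorem 2

*Step 1: a hard linear system.* Let $\Gamma=35(K+1)^{1+s}$. Consider the polynomials of degree at most $K+1$, with the norm $\max_\tau|Q(\lambda(\tau))|$. This space is finite-dimensional, so its dual unit ball is the absolutely convex hull of the point evaluations. By Lemma 4, there are finitely many $\tau_i$ and $\kappa_i\in\mathbb C$ such that

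$$Q'(1)=\sum_i\kappa_iQ(\lambda(\tau_i)),\qquad\sum_i|\kappa_i|\le\Gamma$$

for all $Q$ in this space. With $\sigma_i=|\kappa_i|/\sum_l|\kappa_l|$, the Cauchy–Schwarz inequality gives

$$|Q'(1)|^2\le\Gamma^2\sum_i\sigma_i|Q(\lambda(\tau_i))|^2. \tag{9}$$

Regard $\mathcal H=\bigoplus_i\mathbb C^2$ as a real Euclidean space. Define

$$\Pi_j=\bigoplus_iv_j(\tau_i)v_j(\tau_i)^*,\qquad\Pi=\Pi_m\cdots\Pi_1,\qquad z_*=R\big(\sqrt{\sigma_i}\,v_m(\tau_i)\big)_i,\qquad b=z_*-\Pi z_*.$$

Then $\|z_*\|=R$. Let $\mathcal K_k=\mathrm{span}\{b,\Pi b,\dots,\Pi^{k-1}b\}$, with $\mathcal K_0=\{0\}$.

If $z=S(\Pi)b\in\mathcal K_K$, then $z-\Pi z-b=Q(\Pi)z_*$ with $Q(\lambda)=(1-\lambda)\big((1-\lambda)S(\lambda)-1\big)$. This polynomial has degree at most $K+1$, and $Q'(1)=1$. By (8) and (9),

$$\|z-\Pi z-b\|\ge R/\Gamma\qquad\text{for all }z\in\mathcal K_K. \tag{10}$$

*Step 2: compact sets.* Let $E_j=z_*+\mathrm{ran}\,\Pi_j$, and define

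$$Z_1=\{y\in E_1:\|\Pi_1y\|\le2R\},\qquad Z_j=\{y\in E_j:\|y-z_*\|\le3R\}\quad(j\ge2).$$

All these sets lie in the ball of radius $4R$ about the origin. We have $P_{Z_1}z=P_{E_1}(\vartheta z)$, where $\vartheta=\min\{1,2R/\|\Pi_1z\|\}$. This point is within $3R$ of $z_*$, so the later projections coincide with $P_{E_j}$. Hence

$$\Psi(z):=P_{Z_m}\cdots P_{Z_1}z=\vartheta\,\Pi z+b,\qquad\Psi(z_*)=z_*,\qquad\Psi(\mathcal K_k)\subset\mathcal K_{k+1}.$$

We claim that

$$\|z-\Pi z-b\|\le4\|z-\Psi(z)\|. \tag{11}$$

This is clear if $\vartheta=1$. Otherwise, put $a=\|\Pi_1z\|>2R$, $\delta=a-2R$, $y=P_{E_1}z$ and $y'=P_{Z_1}z$. Then

$$\|y-z_*\|^2-\|y'-z_*\|^2\ge\delta a,\qquad\|y-z_*\|+\|y'-z_*\|\le3a.$$

It follows that

$$\|z-\Psi(z)\|\ge\|z-z_*\|-\|\Psi(z)-z_*\|\ge\|y-z_*\|-\|y'-z_*\|\ge\delta/3.$$

Since $\|\Psi(z)-\Pi z-b\|\le\delta$, we obtain (11).

*Step 3: arbitrary methods.* Let $O$ be a linear isometry from $\mathcal H$ into a space of dimension $\dim\mathcal H+K+1$. Cyclic projection onto the sets $OZ_j$ is the map $\Phi(x)=O\Psi(O^\top x)$. We take $x(0)=0$, which is at distance $R$ from the fixed point $Oz_*$.

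We construct $O$ while the method runs. When it makes its $k$th query $q_k$, extend $O$ from $\mathcal K_{k-1}$ to $\mathcal K_k$, choosing the new direction orthogonal to $q_1,\dots,q_k$. When it returns $x$, complete $O$ with directions orthogonal to $x$ and to all queries. The dimension permits these choices.

Then $O^\top q_k\in\mathcal K_{k-1}$, so the $k$th answer depends only on the part of $O$ already chosen. Moreover, $z=O^\top x\in\mathcal K_K$. By (10) and (11),

$$\|x-\Phi(x)\|\ge\|z-\Psi(z)\|\ge\frac R{4\Gamma}.$$

This proves part a.

For part b, apply Lemma 3 with $\varrho=4R$ to the sets $OZ_j$, and start at $(0,(u_m,0),0)$. Each evaluation of (3) reveals exactly one value of the cyclic projection map. The residual of (3) is at least the residual in the $z$-block, so part a applies. □

### B.3 Proof of Theorem 3

Take the vectors $v_1,v_2,v_3$ and the number $\lambda$ of (8) with $\omega=e^{2\pi\mathrm i/3}$ and a small $\tau>0$. Then $|\lambda|<1$, $\mathrm{Im}\,\lambda>0$ and

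$$1-\lambda=3\sqrt3\,\tau e^{-\pi\mathrm i/6}+O(\tau^2).$$

For $j\le3$, let $Z_j$ be the unit disc of the complex line $\mathbb Cv_j\subset\mathbb R^4$. For $3<j\le p+1$, let $Z_j=Z_3$. Apply Lemma 3.

On the points $(0,(u_m,\xi v_3),0)$ with $\xi\in\mathbb C$, the map (3) acts as $\xi\mapsto\vartheta\lambda\xi$. Here $\vartheta\in(0,1]$, and $\vartheta=1$ when $|\xi|\le1$. The range of (3) consists of such points. Thus $\xi=0$ gives the unique fixed point, and the CPGD converges to it linearly. The residual at such a point is at least $(1-|\lambda|)|\xi|$.

Start (5) at any $\xi_0\ne0$. Then

$$\xi_{k+1}=\vartheta_k\lambda\big((1+\beta_k)\xi_k-\beta_k\xi_{k-1}\big).$$

Since any limit of (5) is a fixed point, it suffices to show that $\xi_k\not\to0$. Let $\chi=\sqrt\lambda$ with $\mathrm{Im}\,\chi>0$. The ratios $y_k=\xi_{k+1}/(\chi\xi_k)$ satisfy

$$y_0=\vartheta_0\chi,\qquad y_k=\vartheta_k\big((1+\beta_k)\chi-\beta_k/y_{k-1}\big).$$

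By induction, they are well defined and $\mathrm{Im}\,y_k>0$.

For the roots $y$ of $y^2-2\chi y+1=0$, we have

$$\chi y=\lambda\pm\sqrt{\lambda^2-\lambda}=1\pm(3\sqrt3\,\tau)^{1/2}e^{5\pi\mathrm i/12}+O(\tau).$$

For small $\tau$, one root $y_+$ therefore satisfies $|\chi y_+|>1$, and in particular $|y_+|>1$. The other root is $1/y_+$. From $\mathrm{Im}(y_++1/y_+)=2\,\mathrm{Im}\,\chi>0$, we obtain $\mathrm{Im}\,y_+>0>\mathrm{Im}(1/y_+)$.

Suppose that $\xi_k\to0$. Then $\vartheta_k=1$ for all large $k$. Poincaré's theorem (Elaydi, 2005) concerns linear recurrences whose coefficients converge and whose limiting characteristic roots have distinct moduli. It states that the successive ratios of any solution that is not eventually zero converge to one of these roots. Applied to $\xi_k/\chi^k$, it gives $y_k\to y_+$, because $\mathrm{Im}\,y_k>0$. Then $|\xi_{k+1}/\xi_k|\to|\chi y_+|>1$, which contradicts $\xi_k\to0$. □

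## References

Allen-Zhu, Z. (2018). How to make the gradients small stochastically. *NeurIPS*.

Badea, C., Grivaux, S., and Müller, V. (2012). The rate of convergence in the method of alternating projections. *St. Petersburg Math. J.*, 23.

Baillon, J.-B., Combettes, P.L., and Cominetti, R. (2012). There is no variational characterization of the cycles in the method of periodic projections. *J. Funct. Anal.*, 262.

Bauschke, H.H., Deutsch, F., Hundal, H., and Park, S.-H. (2003). Accelerating the convergence of the method of alternating projections. *Trans. Amer. Math. Soc.*, 355.

Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2.

Chen, L. and Luo, L. (2024). Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *J. Mach. Learn. Res.*, 25.

Driscoll, T.A. and Trefethen, L.N. (2002). *Schwarz–Christoffel Mapping*. Cambridge University Press.

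Eiermann, M., Niethammer, W., and Varga, R.S. (1985). A study of semiiterative methods for nonsymmetric systems of linear equations. *Numer. Math.*, 47.

Elaydi, S. (2005). *An Introduction to Difference Equations*, 3rd ed. Springer.

Jang, U. and Ryu, E.K. (2026). Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947.

Kim, D. (2021). Accelerated proximal point method for maximally monotone operators. *Math. Program.*, 190.

Kundu, A., Bach, F., and Bhattacharyya, C. (2017). Convex optimization over intersection of simple sets: improved convergence rate guarantees via an exact penalty approach. arXiv:1710.06465.

Lee, J., Park, C., and Ryu, E.K. (2021). A geometric structure of acceleration and its role in making gradients small fast. *NeurIPS*.

Lessard, L., Recht, B., and Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26.

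Li, L. and Liu, J.-G. (2019). A discretization of Caputo derivatives with application to time fractional SDEs and gradient flows. *SIAM J. Numer. Anal.*, 57.

Li, M.-S. and Tan, Y.-X. (2025). Bargmann invariants for quantum imaginarity. *Phys. Rev. A*, 111.

Lieder, F. (2021). On the convergence rate of the Halpern-iteration. *Optim. Lett.*, 15.

Moreau, J.J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93.

Nemirovsky, A.S. (1992). Information-based complexity of linear operator equations. *J. Complexity*, 8.

Nesterov, Y. (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 27.

Park, J. and Ryu, E.K. (2022). Exact optimal accelerated complexity for fixed-point iterations. *ICML*.

Szegő, G. (1925). Über einen Satz von A. Markoff. *Math. Z.*, 23.

Watanabe, Y. and Sakurama, K. (2022). Accelerated distributed projected gradient descent for convex optimization with clique-wise coupled constraints. arXiv:2211.06284.

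Zames, G. and Falb, P.L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 6.
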